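\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Oracle Rate for Knowledge Transfer across Principal Component Analysis Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning can improve a principal component analysis (PCA) study when related studies share part of its principal subspace. Li, Qin, He, Zhou and Zhang estimate the shared part by a Grassmannian barycenter and the private part by PCA on the orthogonal complement. Their main theorem shows that the error of this procedure is governed by an enlarged eigenvalue gap. In this article we give a short proof of that theorem which uses no perturbation expansion of spectral projectors. For the first step, we bound the bias of an empirical projector by taking expectations in two exact matrix identities. For the second step, we align bases of the true and the estimated complement, after which a single application of the Davis--Kahan inequality suffices. Beyond elementary linear algebra and probability, the only result used without proof is the standard operator norm bound for a sample covariance matrix. The argument also gives a finite-sample bound in expectation, needs a weaker eigenvalue condition, and allows the ranks to diverge.
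\end{abstract}

\section{Introduction}\label{sec:intro}

Many transfer learning procedures work in two steps: they estimate what several studies have in common, and then complete the estimate with the target data. \citet{li2024} developed such a procedure for principal component analysis (PCA). Their main result, Theorem 1 of that paper, explains where the gain comes from. Once the shared directions have been learned from the sources, the target sample only has to separate the remaining directions from the noise, and the eigenvalue gap for this task can be much larger than the original one. The purpose of this article is to prove their theorem by a short and elementary argument.

\subsection{Knowledge transfer framework}

We work in the framework of \citet{li2024}. The target study has index $0$, and $\cI$ is a known finite set of informative sources. Study $k\in\{0\}\cup\cI$ has a $p\times p$ population covariance matrix $\Sigma_k^*$ and a sample covariance matrix $\hat\Sigma_k=\Sigma_k^*+E_k$ based on $n_k$ observations. The projector $P_k^*$ onto the leading $r_k<p$ eigenvectors of $\Sigma_k^*$ splits into a shared and a private projector,
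\[
P_k^*=P_k^\s+P_k^\p,\qquad P_k^\s P_k^\p=0 .
\]
The shared projectors have a common rank $r_\s\ge1$ and are close to one another. Their ranges need not be spanned by eigenvectors of the $\Sigma_k^*$. The aim is to estimate $P_0^*$.

\subsection{Closely related works and our contributions}

The proof in \citet{li2024} runs through seven lemmas. Its main tool is the higher-order Davis--Kahan theorem of \citet[Lemma 2]{fan2019}, which writes a perturbed spectral projector as a linear term plus a quadratic remainder when the perturbation is small. This expansion is applied three times: to the individual PCA estimators, to the shared subspace estimator, and to the private subspace estimator. The first application requires truncation to a small-noise event, and is combined with a sub-exponential concentration inequality in Hilbert space. The other two are substituted into one another, and the resulting blocks are computed entry by entry.

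We are not aware of another proof of the theorem. Later work on shared subspaces includes \citet{yang2025} on noisy low-rank matrices, \citet{yoon2026} on two spiked covariance matrices in the proportional regime, and \citet{ma2026} on principal-angle penalization. These papers treat different estimators or regimes. So do \citet{liao2024}, who study how errors propagate through Hotelling's deflation.

Our contribution is to remove all three expansions, along with the truncation and the Hilbert space inequality. Two observations take their place.
\begin{itemize}
\item An empirical spectral projector is idempotent, and it commutes with the sample covariance matrix. The expectations of these two identities already show that its bias is of second order.
\item The large first-order change in the projected covariance matrix is only a rotation of the space on which that matrix acts. It disappears when the two orthogonal complements are given aligned bases.
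\end{itemize}

The ingredients are classical. The second-order size of the bias is known from \citet{kl2016} and \citet{fan2019}. The pair of identities behind our derivation is the starting point of density matrix perturbation theory \citep{mcweeny1962}, and \citet{reiss2020} use related exact projector identities in PCA. Aligned bases are the principal vectors of \citet{bjorck1973}, or equivalently the direct rotation of \citet{davis1970}. Our form of the Davis--Kahan inequality is a slight variant of that in \citet{yu2015}, proved by the curvature argument of \citet{vu2013}. From \citet{li2024} we keep the division into a shared and a private error and the comparison matrix for the barycenter. Like them, we follow \citet{fan2019} in splitting the averaged error into bias and variance.

\subsection{Organization and notations}

Section \ref{sec:meth} recalls the estimator, Section \ref{sec:theo} states the theorem, and Section \ref{sec:disc} discusses the scope of the argument. The complete proof is in the supplementary material that follows the references.

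For a symmetric matrix $A$, we write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its eigenvalues, $d_r(A)=\lambda_r(A)-\lambda_{r+1}(A)$ for its gaps, and $\Pi_r(A)$ for the projector onto $r$ leading eigenvectors. Ties may be broken by any measurable rule. All projectors are orthogonal, and $P^\perp=I-P$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We put $\langle A,B\rangle=\tr(A^\top B)$, $[A,B]=AB-BA$ and $\|X\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\E|X|^j)^{1/j}$. Sums over $k$ run over $\{0\}\cup\cI$. Finally, $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the constants $M$, $c$ and $g$ in Assumptions \ref{as:1} and \ref{as:2}.

\section{Methodology}\label{sec:meth}

For study $k$, define the eigenvalue gap, the effective rank and the effective sample size by
\[
\delta_k=d_{r_k}(\Sigma_k^*),\qquad
e_k=\frac{\tr(\Sigma_k^*)}{\|\Sigma_k^*\|_2},\qquad
\tilde n_k=\frac{n_k\delta_k^2}{r_ke_k\|\Sigma_k^*\|_2^2}.
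\]
Let $\tilde N_\cI=\sum_k\tilde n_k$, $w_k=\tilde n_k/\tilde N_\cI$ and $q=r_0-r_\s$. Algorithm \ref{alg:ora} is the oracle procedure of \citet{li2024}, with the weights for which their theorem is stated.

\begin{algorithm}[ht]
\caption{The oracle estimator of \citet{li2024}.}\label{alg:ora}
\begin{algorithmic}[1]
\STATE Individual PCA: $\tilde P_k=\Pi_{r_k}(\hat\Sigma_k)$ for $k\in\{0\}\cup\cI$.
\STATE Grassmannian barycenter: $\hat P_0^\s=\Pi_{r_\s}\big(\sum_kw_k\tilde P_k\big)$.
\STATE Fine-tuning: $\hat P_0^\p=\Pi_q\big((\hat P_0^\s)^\perp\hat\Sigma_0(\hat P_0^\s)^\perp\big)$, with ties broken so that $\hat P_0^\s\hat P_0^\p=0$.
\RETURN $\hat P_0=\hat P_0^\s+\hat P_0^\p$.
\end{algorithmic}
\end{algorithm}

Two quantities describe the fine-tuning step. Let $\lambda_1^\p\ge\dots\ge\lambda_q^\p$ be the eigenvalues of the compression of $\Sigma_0^*$ to the range of $P_0^\p$, and set
\[
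\delta_\p=\lambda_q^\p-\lambda_{r_0+1}(\Sigma_0^*),\qquad \eta=\|P_0^\p\Sigma_0^*P_0^\s\|_2 .
\]
If $q=0$, we take $\delta_\p=\infty$ and $\hat P_0^\p=0$. The private subspace lies in the leading eigenspace, so $\delta_\p\ge\delta_0$. Since $(P_0^\s)^\perp=P_0^\p+(P_0^*)^\perp$ and $(P_0^*)^\perp\Sigma_0^*P_0^*=0$, the matrix $\Sigma_0^\p=(P_0^\s)^\perp\Sigma_0^*(P_0^\s)^\perp$ is the sum of the two blocks $P_0^\p\Sigma_0^*P_0^\p$ and $(P_0^*)^\perp\Sigma_0^*(P_0^*)^\perp$. Thus, when $q\ge1$ and $\delta_0>0$,
\begin{equation}\label{eq:pop}
\Pi_q(\Sigma_0^\p)=P_0^\p,\qquad d_q(\Sigma_0^\p)=\delta_\p,\qquad \|(P_0^\s)^\perp\Sigma_0^*P_0^\s\|_2=\eta .
\end{equation}

Let $\varepsilon=\|\hat P_0^\s-P_0^\s\|_F$. Replacing $P_0^\s$ by $\hat P_0^\s$ can move $\Sigma_0^\p$ by an amount of order $\|\Sigma_0^*\|_2\varepsilon$. A direct use of the Davis--Kahan inequality therefore multiplies $\varepsilon$ by the possibly unbounded factor $\|\Sigma_0^*\|_2/\delta_\p$. We will see that in aligned bases the change is only of order $\eta\varepsilon+\|\Sigma_0^*\|_2\varepsilon^2$.

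A toy example shows where these two terms come from. Let $b_1,b_2,b_3$ be the standard basis of $\mathbb R^3$, with $b_1$ shared and $b_2$ private. Suppose that $b_1$ is estimated by $\sqrt{1-t^2}\,b_1-tb_3$. The estimated complement has the basis $\hat V=(b_2,\;tb_1+\sqrt{1-t^2}\,b_3)$, and for $L>\eta^2$,
\[
\Sigma_0^*=\begin{pmatrix}L&\eta&0\\ \eta&1&0\\0&0&0\end{pmatrix}
\qquad\text{gives}\qquad
\hat V^\top\Sigma_0^*\hat V=\begin{pmatrix}1&\eta t\\ \eta t&Lt^2\end{pmatrix}.
\]
The coupling $\eta$ enters linearly in $t$, and the variance $L$ enters quadratically. If $\eta=0$ and $Lt^2>1$, fine-tuning misses $b_2$ altogether, even without sampling noise.

\section{Statistical Theory}\label{sec:theo}

The following are Assumptions 1 and 2 of \citet{li2024}, without their uniform lower bound on the gaps $\delta_k$. Sub-Gaussianity is meant as in \citet[Definition 2.1]{fan2019}, on which their analysis relies.

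\begin{assumption}[Sampling]\label{as:1}
The studies are independent. For each $k\in\{0\}\cup\cI$, we have $\hat\Sigma_k=n_k^{-1}\sum_{i=1}^{n_k}x_{k,i}x_{k,i}^\top$, where the $x_{k,i}$ are i.i.d., centered, have covariance $\Sigma_k^*$, and satisfy $\|u^\top x_{k,i}\|_{\psi_2}\le M(u^\top\Sigma_k^*u)^{1/2}$ for all $u\in\mathbb R^p$. Moreover $\delta_k>0$ and $n_k\ge ce_k$. Here $M$ and $c$ are positive constants.
\end{assumption}

\begin{assumption}[Identifiability]\label{as:2}
We have $\|P_k^\s-P_0^\s\|_F\le h$ for all $k\in\cI$, and $\|\sum_kw_kP_k^\p\|_2\le1-g$ for a constant $g>0$.
\end{assumption}

The rate for the shared subspace is
\[
s=\tilde N_\cI^{-1/2}+\Big(\sum_kr_k^{1/2}\Big)\tilde N_\cI^{-1}+h .
\]

\begin{theorem}[Oracle knowledge transfer]\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{eq:risk}
\E\|\hat P_0-P_0^*\|_F\lesssim\frac{\delta_0}{\delta_\p}\tilde n_0^{-1/2}+\left(1+\frac{\eta+\|\Sigma_0^*\|_2\,s}{\delta_\p}\right)s .
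\end{equation}
In particular, along any sequence of models with $\eta+\|\Sigma_0^*\|_2\,s=O(\delta_\p)$,
\begin{equation}\label{eq:rate}
\|\hat P_0-P_0^*\|_F=O_p\left(\frac{\delta_0}{\delta_\p}\tilde n_0^{-1/2}+s\right).
\end{equation}
\end{theorem}

Theorem 1 of \citet{li2024} asserts (\ref{eq:rate}) for bounded ranks, as $\min_kn_k,\,p\to\infty$ and $h\to0$, under the conditions
\[
\eta/\delta_\p+(\|\Sigma_0^*\|_2/\delta_\p)^2s=O(1),\qquad \|\Sigma_0^*\|_2\,s=o(\delta_\p).
\]
The first condition gives $\eta=O(\delta_\p)$, and the second gives $\|\Sigma_0^*\|_2\,s=O(\delta_\p)$. Hence Theorem \ref{th:main} contains their theorem.

It also goes a little further. First, the ratio $\|\Sigma_0^*\|_2/\delta_\p$ may be of order $s^{-1}$, where the original conditions allow $s^{-1/2}$. Second, (\ref{eq:risk}) holds in finite samples, with a constant that does not depend on the ranks. Third, the proof uses Assumption \ref{as:1} only through the independence of the studies, the positivity of the gaps, and the moment conditions
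\begin{equation}\label{eq:mom}
\E E_k=0,\qquad r_k\,\E\|E_k\|_2^2\big/\delta_k^2\lesssim\tilde n_k^{-1}.
\end{equation}
The theorem therefore holds for any independent positive semidefinite estimators $\hat\Sigma_k$ and any deterministic numbers $\tilde n_k>0$ that satisfy (\ref{eq:mom}) and Assumption \ref{as:2}.

\section{Discussion}\label{sec:disc}

The oracle rate can be proved without ever computing the linear term of a spectral projector. In the barycenter step, the term that is linear in the noise drops out on taking expectations. In the fine-tuning step, the harmful linear term is removed by the choice of coordinates. We control the shared subspace error in mean square, which is all that the theorem needs, whereas \citet{li2024} obtain a sub-exponential bound for this intermediate quantity. We have not revisited their results on source selection or on asymptotic normality. For the latter, the linear term determines the limit and has to be identified.

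\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Section \ref{sec:ur} records two standard facts, and Section \ref{sec:proof} proves Theorem \ref{th:main}.

\section{Useful Results}\label{sec:ur}

The first fact is Theorem 9 of \citet{kl2017}, specialized to $\mathbb R^p$. The effective rank used there is at most $e_k$.

\begin{proposition}[Sample covariance]\label{pr:kl}
Under Assumption \ref{as:1}, for every $k$ and $t\ge1$, with probability at least $1-\exp(-t)$,
\[
\|E_k\|_2\lesssim\|\Sigma_k^*\|_2\max\left\{\sqrt{e_k/n_k},\ e_k/n_k,\ \sqrt{t/n_k},\ t/n_k\right\}.
\]
\end{proposition}

Since $1\le e_k\le n_k/c$, the maximum is at most a constant times $t\sqrt{e_k/n_k}$. Integrating the tail gives $\E\|E_k\|_2^2\lesssim\|\Sigma_k^*\|_2^2e_k/n_k$, which is the bound in (\ref{eq:mom}).

\begin{proposition}[Davis--Kahan inequality]\label{pr:dk}
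Let $A$, $E$ and $F$ be symmetric matrices with $\delta=d_r(A)>0$. Then $\Delta=\Pi_r(A+E+F)-\Pi_r(A)$ satisfies
\[
\delta\|\Delta\|_F\le\sqrt{8r}\,\|E\|_2+2\|F\|_F .
\]
\end{proposition}

\begin{proof}
Write $P=\Pi_r(A)$ and $\hat P=P+\Delta$, and work in an ordered eigenbasis of $A$. The first $r$ diagonal entries of $\Delta$ are nonpositive and sum to $\tr(P\hat P)-r=-\|\Delta\|_F^2/2$. The others are nonnegative and sum to $\|\Delta\|_F^2/2$. Hence $\langle A,\Delta\rangle\le-\delta\|\Delta\|_F^2/2$. Also $\langle A+E+F,\Delta\rangle\ge0$, because $\hat P$ maximizes $\langle A+E+F,\cdot\rangle$ among projectors of rank $r$. As $\Delta$ has rank at most $2r$,
\[
\tfrac12\delta\|\Delta\|_F^2\le\langle E+F,\Delta\rangle\le\big(\sqrt{2r}\,\|E\|_2+\|F\|_F\big)\|\Delta\|_F .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Recall that $\varepsilon=\|\hat P_0^\s-P_0^\s\|_F$, and put $\Delta_k=\tilde P_k-P_k^*$. There is one lemma for each step of Algorithm \ref{alg:ora}. Assumptions \ref{as:1} and \ref{as:2} are in force throughout.

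\begin{lemma}[Individual estimators]\label{le:ind}
$\E\|\Delta_k\|_F^2\lesssim\tilde n_k^{-1}$ and $\|\E\Delta_k\|_F\lesssim\tilde n_k^{-1}$.
\end{lemma}

\begin{lemma}[Shared subspace]\label{le:sh}
$\E\varepsilon^2\lesssim s^2$.
\end{lemma}

\begin{lemma}[Private subspace]\label{le:pr}
For every realization of the data,
\[
\|\hat P_0^\p-P_0^\p\|_F\le2\varepsilon+\frac{\sqrt{8q}\,\|E_0\|_2+4\eta\varepsilon+4\|\Sigma_0^*\|_2\,\varepsilon^2}{\delta_\p}.
\]
\end{lemma}

To deduce the theorem, insert Lemma \ref{le:pr} into $\|\hat P_0-P_0^*\|_F\le\varepsilon+\|\hat P_0^\p-P_0^\p\|_F$ and take expectations. Lemma \ref{le:sh} gives $\E\varepsilon\lesssim s$ and $\E\varepsilon^2\lesssim s^2$, and (\ref{eq:mom}) gives $\sqrt q\,\E\|E_0\|_2\lesssim\delta_0\tilde n_0^{-1/2}$. This proves (\ref{eq:risk}), and (\ref{eq:rate}) follows by Markov's inequality.

\subsection{Proof of Lemma \ref{le:ind}}

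We drop the index $k$ and the stars. Proposition \ref{pr:dk} gives $\|\Delta\|_F\le\sqrt{8r}\,\|E\|_2/\delta$, so the first claim follows from (\ref{eq:mom}).

The matrix $P+\Delta$ is idempotent and commutes with $\Sigma+E$. Since $P^2=P$ and $[P,\Sigma]=0$, these two facts read
\[
(I-2P)\Delta=[\Delta,P]+\Delta^2,\qquad [\Delta,\Sigma]=[E,P]+[E,\Delta].
\]
Let $B=\E\Delta$. Taking expectations and using $\E E=0$, we get
\[
(I-2P)B=[B,P]+\E(\Delta^2),\qquad [B,\Sigma]=\E\,[E,\Delta].
\]
In a basis where $\Sigma=\diag(\lambda_i)$ and $P=\diag(\pi_i)$, the entries of $[B,P]$ and $[B,\Sigma]$ are $(\pi_j-\pi_i)B_{ij}$ and $(\lambda_j-\lambda_i)B_{ij}$. Because $\delta|\pi_j-\pi_i|\le|\lambda_j-\lambda_i|$, we have $\delta\|[B,P]\|_F\le\|[B,\Sigma]\|_F$. The matrix $I-2P$ is orthogonal, so
\[
\|B\|_F\le\frac2\delta\,\E\big(\|E\|_2\|\Delta\|_F\big)+\E\|\Delta\|_F^2\le\frac{14r\,\E\|E\|_2^2}{\delta^2}.
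\]
The second claim now follows from (\ref{eq:mom}). \qed

\subsection{Proof of Lemma \ref{le:sh}}

Write $S=P_0^\s$, $H=\sum_kw_kP_k^\p$ and $A=S+S^\perp HS^\perp$. By Assumption \ref{as:2}, $\Pi_{r_\s}(A)=S$ and $d_{r_\s}(A)\ge g$. Moreover,
\[
\sum_kw_k\tilde P_k-A=\sum_kw_k\Delta_k+\sum_kw_k(P_k^\s-S)+SH+S^\perp HS .
\]
Each of the last three terms has Frobenius norm at most $h$, because $HS=\sum_kw_kP_k^\p(S-P_k^\s)$. Proposition \ref{pr:dk} with $E=0$ therefore gives $g\varepsilon\le2\|\sum_kw_k\Delta_k\|_F+6h$. By independence and Lemma \ref{le:ind},
\[
\E\Big\|\sum_kw_k\Delta_k\Big\|_F^2\le\sum_kw_k^2\,\E\|\Delta_k\|_F^2+\Big(\sum_kw_k\|\E\Delta_k\|_F\Big)^2\lesssim\frac1{\tilde N_\cI}+\Big(\frac{|\cI|+1}{\tilde N_\cI}\Big)^2 .
\]
Since $|\cI|+1\le\sum_kr_k^{1/2}$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{le:pr}}

We may assume $q\ge1$. Write $\Sigma=\Sigma_0^*$ and $S=P_0^\s$. Let $V$ and $\hat V$ be $p\times(p-r_\s)$ matrices with orthonormal columns such that $VV^\top=S^\perp$ and $\hat V\hat V^\top=(\hat P_0^\s)^\perp$. By the singular value decomposition, we can choose them so that $V^\top\hat V=\diag(c_i)$ with $0\le c_i\le1$. Then $D=\hat V-V$ satisfies
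\begin{equation}\label{eq:align}
V^\top D=-\tfrac12D^\top D,\qquad \|D\|_F^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=\varepsilon^2 .
\end{equation}

Put $A=V^\top\Sigma V$ and $\hat A=\hat V^\top\hat\Sigma_0\hat V$. By (\ref{eq:pop}) and the definition of the fine-tuning step, $d_q(A)=\delta_\p$, $P_0^\p=VQV^\top$ and $\hat P_0^\p=\hat V\hat Q\hat V^\top$, where $Q=\Pi_q(A)$ and $\hat Q=\Pi_q(\hat A)$. Consequently
\begin{equation}\label{eq:back}
\|\hat P_0^\p-P_0^\p\|_F=\|\hat V(\hat Q-Q)\hat V^\top+DQ\hat V^\top+VQD^\top\|_F\le\|\hat Q-Q\|_F+2\varepsilon .
\end{equation}

It remains to compare $\hat A$ with $A$. We have
\[
\hat A=A+\hat V^\top E_0\hat V+F,\qquad F=V^\top\Sigma D+D^\top\Sigma V+D^\top\Sigma D .
\]
Inserting $I=S+VV^\top$ and using (\ref{eq:align}) gives
\[
V^\top\Sigma D=(V^\top\Sigma S)D-\tfrac12AD^\top D .
\]
Here $\|V^\top\Sigma S\|_2=\eta$ by (\ref{eq:pop}) and $\|A\|_2\le\|\Sigma\|_2$, so $\|F\|_F\le2\eta\varepsilon+2\|\Sigma\|_2\varepsilon^2$. Proposition \ref{pr:dk} yields
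\[
\delta_\p\|\hat Q-Q\|_F\le\sqrt{8q}\,\|E_0\|_2+4\eta\varepsilon+4\|\Sigma\|_2\,\varepsilon^2 .
\]
Together with (\ref{eq:back}), this proves the lemma. \qed

\end{document}
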